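# Target-Oriented Inverse Reinforcement Learning under Shaping and Transition Kernel Ambiguity: The Exact Approximation Threshold in Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In inverse reinforcement learning (IRL), no amount of demonstration separates a reward from its potential-shaped versions. This ambiguity is harmless under the expert's transition kernel, but not under a different one. We seek the policy that reaches a performance target, for all such rewards, under the largest radius of kernel perturbation. We consider episodic Markov decision processes (MDPs) with potentials in a box and $(s,a)$-rectangular ambiguity sets scaled around the expert's kernel. The worst-case effect of shaping is exactly a weighted violation of the Bellman flow constraints, and we determine how well the resulting problem can be approximated. Every family of ambiguity sets has a constant $\Gamma$, defined by a one-step problem. For every horizon, robust value iteration certifies at least a $1/\Gamma$ fraction of the radius attained by any history-dependent policy. Unless P = NP, no polynomial-time algorithm achieves a factor below $\Gamma$ on instances that combine these sets with exactly known transitions. We show that $\Gamma=4$ for the families of norm, pollution and Wasserstein sets, and that $\Gamma=2$ for small two-sided norm balls. In discounted MDPs with time-invariant rewards and kernels, by contrast, it is NP-hard to approximate the radius within any factor.

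## 1 Introduction

A main reason to learn a reward from an expert, rather than copy her actions, is the hope that the reward remains useful when the dynamics change. Two ambiguities stand in the way. Even a fully observed expert determines the reward at best up to potential shaping (Ng et al., 1999; Cao et al., 2021; Skalse et al., 2023). Moreover, the agent's transition kernel is usually known only to be close to the expert's. The two interact, because shaping terms cancel under the expert's kernel but need not cancel under any other.

Target-oriented soft-robust IRL (SRIRL; Anonymous, 2024) addresses reward and kernel ambiguity together. It imposes a target on the performance margin over the expert and minimizes the sensitivity of the Bellman flow constraints to the kernel. This gives a convex program. However, the target is imposed only on the nominal occupancy measure, so the model does not say under which other kernels the policy still reaches it.

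We study that question directly, for the reward ambiguity that survives unlimited data. The problem is not rectangular, since one potential is shared by all transitions into the same state. Already with a single transition it contains the maximum directed cut problem. The obvious remedy is to let every state-action pair face its own worst potential. One might expect the error of this relaxation to compound over the horizon, and semidefinite programming to do better. We prove that in episodic MDPs neither happens.

Our contributions are as follows.

- (*i*) We identify the weighted Bellman flow violation as the exact worst-case cost of shaping ambiguity (Proposition 1).
- (*ii*) For episodic MDPs, potentials in a box and any family of $(s,a)$-rectangular convex sets, the relaxation loses at most a one-step constant $\Gamma$ in the radius (Theorem 1). We evaluate $\Gamma$ for the standard families (Theorem 2).
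- (*iii*) For every family, beating $\Gamma$ is NP-hard when exactly known transitions are also allowed. This holds at constant horizon, and even if only a policy is required, with no certificate (Theorem 3).
- (*iv*) For discounted MDPs with time-invariant rewards and kernels, no approximation factor is achievable unless P = NP (Theorem 4).

Section 2 gives preliminaries and Section 3 the model. Section 4 presents the algorithm, Section 5 the hardness results, and Section 6 concludes. Related work is in Appendix A and the proofs are in Appendix B.

**Notation.** Vectors are boldface. We write $\mathbf e$ for the all-ones vector, $\mathbf e_i$ for a standard basis vector, $\Delta^n$ for the probability simplex, $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. Absolute values, inequalities and the product $\circ$ act entrywise.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An episodic MDP has a finite state space $\mathcal S$ divided into layers $\mathcal S_1,\dots,\mathcal S_H$, finitely many actions at each state, and an initial distribution $\boldsymbol d$ on $\mathcal S_1$. For $s\in\mathcal S_t$ with $t<H$, the *row* $\boldsymbol p_{s,a}$ is a distribution on $\mathcal S_{t+1}$. In the last layer $\boldsymbol p_{s,a}=\mathbf 0$.

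Policies may be randomized and history-dependent. The occupancy $u^{\pi,\boldsymbol p}_{s,a}$ is the probability of visiting $(s,a)$ under policy $\pi$ and kernel $\boldsymbol p$. The expert acts under a known kernel $\hat{\boldsymbol p}$ and has occupancy $\boldsymbol u^{\rm E}$.

### 2.2 Reward Ambiguity

Let $\bar{\boldsymbol r}$ be a reward that explains the expert. Given weights $\boldsymbol\phi\ge\mathbf 0$, we consider the rewards

$$
r^{\boldsymbol z}_{s,a}=\bar r_{s,a}+z_s-\hat{\boldsymbol p}_{s,a}^\top\boldsymbol z,
\qquad \boldsymbol z\in\mathcal Z=\{\boldsymbol z\in\mathbb R^{\mathcal S}:|\boldsymbol z|\le\boldsymbol\phi\}.
$$

By backward induction, the potential $\boldsymbol z$ adds $z_s$ to all optimal Q-values at $s$. Conversely, two rewards with the same Boltzmann policy at a given temperature have Q-values that differ by a function of the state, so they differ by shaping. Our set therefore contains exactly the rewards that induce the same Boltzmann expert as $\bar{\boldsymbol r}$ and whose optimal values lie within $\boldsymbol\phi$ of those of $\bar{\boldsymbol r}$.

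Optimal experts are covered too. Their feasible rewards are parameterized by a value function and by nonnegative gaps on the actions that they never take (Metelli et al., 2021; Zhao et al., 2024). If both range over boxes, the largest gaps are worst for the agent, and only a set of the above form remains.

### 2.3 Transition Kernel Ambiguity

A *shape* is a pair $(\boldsymbol p^0,\mathcal D)$, where $\boldsymbol p^0\in\Delta^n$ is rational, $\mathcal D$ is compact and convex, $\mathbf 0\in\mathcal D$, and $\boldsymbol p^0+\mathcal D\subseteq\Delta^n$. A row has this shape if its nominal distribution is $\boldsymbol p^0$ and its perturbation set $\mathcal D_{s,a}$ is $\mathcal D$, both placed on some list of $n$ distinct next states. A row is *known* if $\mathcal D_{s,a}=\{\mathbf 0\}$. In an *instance over* a family $\mathfrak F$ of shapes, every row is known or has a shape in $\mathfrak F$. The ambiguity set of radius $\rho\in[0,1]$ is

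$$
\mathcal P(\rho)=\{\hat{\boldsymbol p}+\boldsymbol\delta:\ \boldsymbol\delta_{s,a}\in\rho\,\mathcal D_{s,a}\ \ \forall s,a\}.
$$

The usual shapes arise by moving probability mass. A plan $\boldsymbol m\ge\mathbf 0$ moves $m_{ij}$ from $i$ to $j\ne i$ and causes the perturbation $\partial\boldsymbol m=\sum_{i\ne j}m_{ij}(\mathbf e_j-\mathbf e_i)$. A *transport shape* has $\mathcal D=\partial\mathcal T$, where $\mathcal T$ is a compact convex set of plans that is closed under decreasing entries toward zero. Let ${\rm out}(\boldsymbol m)$ and ${\rm in}(\boldsymbol m)$ be the vectors of outflows and inflows. Imposing ${\rm out}(\boldsymbol m)\le\boldsymbol p^0$, we obtain three examples.

- **Pollution.** With no further constraint, $\boldsymbol p^0+\rho\mathcal D=(1-\rho)\boldsymbol p^0+\rho\Delta^n$.
- **Wasserstein balls.** Add a bound on the transport cost of $\boldsymbol m$.
- **$L_q$-balls.** Add $\|{\rm out}(\boldsymbol m)+{\rm in}(\boldsymbol m)\|_q\le\theta$. Then $\boldsymbol p^0+\mathcal D$ is the ball of radius $\theta$ intersected with the simplex. If $\theta$ is at most the smallest positive entry of $\boldsymbol p^0$, scaling by $\rho$ gives the corresponding ball of radius $\rho\theta$.

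An $L_q$-ball is *two-sided* if $\theta\le\min_i p^0_i$. The *slip shape* has $\boldsymbol p^0=(1,0)$ and $\mathcal D=\{(-t,t):0\le t\le1\}$. It belongs to all three examples.

## 3 Target-Oriented Inverse Reinforcement Learning

The margin of the agent over the expert, each acting under her own kernel, is

$$
M(\pi,\boldsymbol p,\boldsymbol z)=(\boldsymbol r^{\boldsymbol z})^\top(\boldsymbol u^{\pi,\boldsymbol p}-\boldsymbol u^{\rm E}).
$$

A policy *meets the target $\tau$ at radius $\rho$* if $M(\pi,\boldsymbol p,\boldsymbol z)\ge\tau$ for all $\boldsymbol p\in\mathcal P(\rho)$ and $\boldsymbol z\in\mathcal Z$. We assume that some policy does so at radius $0$, and we seek

$$
\rho^\star=\sup\{\rho\in[0,1]:\text{some policy meets }\tau\text{ at radius }\rho\}.\tag{1}
$$

Let $b_s(\boldsymbol u)=\sum_a u_{s,a}-\sum_{s',a}\hat p_{s',a,s}u_{s',a}-d_s$ be the violation of the nominal Bellman flow constraint at $s$.

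**Proposition 1** *Let $\boldsymbol p=\hat{\boldsymbol p}+\boldsymbol\delta$ and $\boldsymbol u=\boldsymbol u^{\pi,\boldsymbol p}$. Then $\boldsymbol b(\boldsymbol u)=\sum_{s,a}u_{s,a}\boldsymbol\delta_{s,a}$ and $M(\pi,\boldsymbol p,\boldsymbol z)=\bar{\boldsymbol r}^\top(\boldsymbol u-\boldsymbol u^{\rm E})+\boldsymbol z^\top\boldsymbol b(\boldsymbol u)$. Consequently,*

$$
\min_{\boldsymbol z\in\mathcal Z}M(\pi,\boldsymbol p,\boldsymbol z)=\bar{\boldsymbol r}^\top(\boldsymbol u-\boldsymbol u^{\rm E})-\sum_s\phi_s|b_s(\boldsymbol u)|.
$$

This gives a meaning to the weighted flow violation used in SRIRL: the weight $\phi_s$ measures our ignorance of the expert's value at $s$. It also shows that performance depends on the occupancy actually realized.

The nominal occupancy can be misleading. Take two initial actions, each with a slip row into its own pair of final states. Let $\boldsymbol\phi=\mathbf e$ and $\tau=-2$, and let $\bar{\boldsymbol r}$ vanish except for a reward $-R$ after the first action's slip. SRIRL cannot distinguish the two actions. They meet the target up to radii $2/(R+2)$ and $1$, respectively.

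## 4 Robust Value Iteration

### 4.1 The Algorithm

For each row, define

$$
\sigma_{s,a}(\boldsymbol x)=\max_{\boldsymbol\delta\in\mathcal D_{s,a}}(-\boldsymbol\delta^\top\boldsymbol x)\ge0,
\qquad
\psi_{s,a}(\boldsymbol v)=\max_{\boldsymbol z\in\mathcal Z}\sigma_{s,a}(\boldsymbol v+\boldsymbol z).
$$

Thus $\psi_{s,a}$ charges the row for its own worst potential. Given $\rho$, compute backward over the layers

$$
v^\rho_s=\max_a\left\{\bar r_{s,a}+\hat{\boldsymbol p}_{s,a}^\top\boldsymbol v^\rho-\rho\,\psi_{s,a}(\boldsymbol v^\rho)\right\},
\qquad
U(\rho)=\boldsymbol d^\top\boldsymbol v^\rho-\bar{\boldsymbol r}^\top\boldsymbol u^{\rm E}.\tag{2}
$$

Let $\pi^\rho$ be a deterministic Markov policy attaining the maxima. The function $U$ is continuous and nonincreasing, and $U(0)\ge\tau$. Let $\hat\rho$ be the largest $\rho\in[0,1]$ with $U(\rho)\ge\tau$. Bisection approximates $\hat\rho$ from below to within $2^{-B}$ using $\mathcal O(B)$ backward passes.

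### 4.2 The Approximation Guarantee

A *one-step problem* over $\mathfrak F$ consists of vectors $\boldsymbol v\in\mathbb R^N$ and $\boldsymbol\phi\in\mathbb R^N_+$, finitely many rows $k$ into $[N]$ with shapes in $\mathfrak F$, and a probability vector $\boldsymbol w$ on these rows. Its values with separate and with common potentials are

$$
V^{\rm sep}=\sum_k w_k\max_{|\boldsymbol z|\le\boldsymbol\phi}\sigma_k(\boldsymbol v+\boldsymbol z),
\qquad
V^{\rm com}=\max_{|\boldsymbol z|\le\boldsymbol\phi}\sum_k w_k\,\sigma_k(\boldsymbol v+\boldsymbol z).
$$

Let $\Gamma(\mathfrak F)$ be the smallest $C\ge1$ such that $V^{\rm sep}\le C\,V^{\rm com}$ in every one-step problem, or $\infty$ if there is none.

**Theorem 1** *In every episodic instance over $\mathfrak F$, the policy $\pi^\rho$ meets the target at radius $\rho$ for each $\rho\le\hat\rho$, and*

$$
\rho^\star/\Gamma(\mathfrak F)\le\hat\rho\le\rho^\star.
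$$

The factor does not depend on the horizon, the numbers of states and actions, the rewards or the target. In particular, randomizing and learning the kernel during the episode enlarge the radius by at most $\Gamma(\mathfrak F)$.

### 4.3 Standard Ambiguity Sets

For a row with $n$ next states, $\psi_{s,a}$ can be computed by enumerating $2^n$ sign patterns. For transport shapes we can instead use a single linear optimization:

$$
\psi^+_{s,a}(\boldsymbol v)=\max_{\boldsymbol m\in\mathcal T_{s,a}}\sum_{i\ne j}m_{ij}(v_i-v_j+\phi_i+\phi_j).
$$

A backward pass thus takes polynomial time for any fixed finite family of rational polytopes, and for transport shapes given by rational linear inequalities.

**Theorem 2** *(i) Every family of transport shapes has $\Gamma\le4$, with equality if it contains the slip shape.*

*(ii) Every family of two-sided $L_q$-balls has $\Gamma\le2$, with equality if it contains a ball of positive radius on two states.*

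*(iii) The family of all shapes with $\mathcal D=-\mathcal D$ and at most $n$ next states has $\sqrt{n-1}\le\Gamma\le\sqrt{2n+2}$ for even $n$.*

*In (i) and (ii), Theorem 1 also holds, with factors $4$ and $2$, when (2) uses $\psi^+$ in place of $\psi$.*

The proof of (*i*) needs only the average over potentials with independent fair signs $z_s=\pm\phi_s$. Under this prior, the same policy is therefore also within a factor $4$ of optimal for every soft-robust combination of the mean and the conditional value-at-risk of $\min_{\boldsymbol p\in\mathcal P(\rho)}M(\pi,\boldsymbol p,\boldsymbol z)$.

## 5 Hardness of Approximation

### 5.1 Episodic MDPs

Suppose that $H=2$, there is one action, all rows are slips, $\bar{\boldsymbol r}=\mathbf 0$ and $\boldsymbol\phi=\mathbf e$. The worst-case margin is then $-2\rho$ times the weight of a maximum directed cut. Semidefinite programming approximates this weight within a factor $1.26$ (Goemans & Williamson, 1995), far better than $4$. The advantage disappears at a larger constant horizon.

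**Theorem 3** *Let $\mathfrak F$ be any family of shapes and let $1<c<\Gamma(\mathfrak F)$. There is a constant $H$ such that the following hold for instances over $\mathfrak F$ with horizon at most $H$.*

*(i) It is NP-hard to distinguish instances in which some policy meets the target at radius $1$ from those in which no policy meets it at radius $1/c$.*

*(ii) Unless P = NP, no polynomial-time algorithm can, for every instance of the first kind, find a policy that meets the target at radius $1/c$.*

*If $\mathfrak F$ consists of the slip shape, both statements hold for every $c\in(1,4)$ even with $\bar{\boldsymbol r}=\mathbf 0$ and $\boldsymbol\phi=\mathbf e$.*

In (*ii*), we only require that the action probabilities at the initial state can be read from the output. Since the radii in Theorem 3 are constants, the bisection error is immaterial. Thus $\Gamma(\mathfrak F)$ is the exact threshold whenever (2) can be evaluated in polynomial time.

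### 5.2 Discounted MDPs

SRIRL is stated for discounted MDPs, where the shaping term is $z_s-\gamma\hat{\boldsymbol p}_{s,a}^\top\boldsymbol z$. The proof of Theorem 1 draws a fresh potential at every time step, which is impossible when the reward is time-invariant. No other argument can replace it.

**Theorem 4** *Fix a rational $\gamma\in(0,1)$. Consider (1) in discounted MDPs with time-invariant $\boldsymbol z$ and $\boldsymbol p$. It is NP-hard to distinguish $\rho^\star=0$ from $\rho^\star=1$. This holds with one action, one initial state, deterministic $\hat{\boldsymbol p}$, $\boldsymbol\phi=\mathbf e$, and $L_\infty$-balls of radius $\rho$ on prescribed sets of next states.*

## 6 Conclusion

For episodic IRL with potentials in a box and rectangular kernel ambiguity, robust value iteration attains the best approximation factor possible in polynomial time unless P = NP. The factor is determined by a single step of the problem.

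Our model takes the expert's behavior as known, so sampling error is outside its scope. If the potentials obey further constraints, such as bounds on the rewards themselves, the certificate remains valid but we do not claim the factor. Finally, we maximize a radius. Optimizing a slope of performance loss over all radii at once, as robust satisficing does, is a different problem that we do not solve.

## References

- Anonymous (2024). Target-oriented soft-robust inverse reinforcement learning. Manuscript.
- Arora, S., Lund, C., Motwani, R., Sudan, M. & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *JACM* 45.
- Beigel, R., Kummer, M. & Stephan, F. (1995). Approximable sets. *Information and Computation* 120.
- Ben-Haim, Y. (2006). *Info-Gap Decision Theory*, 2nd ed. Academic Press.
- Ben-Tal, A. & Nemirovski, A. (2002). On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.* 12.
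- Brown, D., Niekum, S. & Petrik, M. (2020). Bayesian robust optimization for imitation learning. *NeurIPS*.
- Cao, H., Cohen, S. & Szpruch, Ł. (2021). Identifiability in inverse reinforcement learning. *NeurIPS*.
- Feige, U. (1998). A threshold of ln n for approximating set cover. *JACM* 45.
- Goemans, M. & Williamson, D. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM* 42.
- Hao, G.-Y., van der Laan, L., Bibaut, A. & Kallus, N. (2026). Reward transfer from inverse reinforcement learning: A coupled minimax approach. arXiv:2605.27834.
- Håstad, J. (2001). Some optimal inapproximability results. *JACM* 48.
- Iyengar, G. (2005). Robust dynamic programming. *Math. Oper. Res.* 30.
- Kitamura, T., Ghosh, A., Ayoub, A., Chu, T. & Szepesvári, C. (2026). Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177.
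- Long, D. Z., Sim, M. & Zhou, M. (2023). Robust satisficing. *Oper. Res.* 71.
- Metelli, A. M., Ramponi, G., Concetti, A. & Restelli, M. (2021). Provably efficient learning of transferable rewards. *ICML*.
- Ng, A., Harada, D. & Russell, S. (1999). Policy invariance under reward transformations. *ICML*.
- Nilim, A. & El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53.
- Ogihara, M. (1995). Polynomial-time membership comparable sets. *SIAM J. Comput.* 24.
- Raghavendra, P. (2008). Optimal algorithms and inapproximability results for every CSP? *STOC*.
- Raz, R. (1998). A parallel repetition theorem. *SIAM J. Comput.* 27.
- Ruan, H., Zhou, S., Chen, Z. & Ho, C. P. (2023). Robust satisficing MDPs. *ICML*.
- Schlaginhaufen, A. & Kamgarpour, M. (2024). Towards the transferability of rewards recovered via regularized inverse reinforcement learning. *NeurIPS*.
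- Skalse, J., Farrugia-Roberts, M., Russell, S., Abate, A. & Gleave, A. (2023). Invariance in policy optimisation and partial identifiability in reward learning. *ICML*.
- Song, Z. H. & Marrero, W. (2026). Flexible near optimal policies under model uncertainty. arXiv:2611.38300.
- Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- Viano, L., Huang, Y.-T., Kamalaruban, P., Weller, A. & Cevher, V. (2021). Robust inverse reinforcement learning under transition dynamics mismatch. *NeurIPS*.
- Wiesemann, W., Kuhn, D. & Rustem, B. (2013). Robust Markov decision processes. *Math. Oper. Res.* 38.
- Zhao, L., Wang, M. & Bai, Y. (2024). Is inverse reinforcement learning harder than standard reinforcement learning? *ICML*.

## A Related Work

Work on IRL under changed dynamics bounds the loss in terms of the mismatch (Viano et al., 2021), gives conditions for transferability (Schlaginhaufen & Kamgarpour, 2024), or estimates rewards for a given target environment (Hao et al., 2026). SRIRL combines the soft-robust objective of Brown et al. (2020) with robust satisficing (Long et al., 2023; Ruan et al., 2023). Its weighted flow violation suggested Proposition 1, whose algebra is the usual telescoping of potentials. To our knowledge, earlier work does not compare an efficiently computed policy with the most robust policy of the given instance under both ambiguities.

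Recursion (2) is robust dynamic programming in the sense of Iyengar (2005) and Nilim & El Ghaoui (2005). Coupled uncertainty is known to be hard (Wiesemann et al., 2013). Closest to our setting, Kitamura et al. (2026) prove NP-hardness for rectangular kernels with a finite non-rectangular cost set, and Song & Marrero (2026) use maximum cut to prove hardness of a verification problem under rectangular kernels. We obtain matching upper and lower factors for the coupling that IRL produces. Maximizing the radius at which a target holds is the info-gap criterion (Ben-Haim, 2006). Measuring a relaxation by its loss in radius follows Ben-Tal & Nemirovski (2002).

The constants $2$ and $4$ extend the classical random-assignment bounds for cuts and directed cuts. The principle that a relaxation gap equals a hardness threshold is familiar from Raghavendra (2008), where it concerns semidefinite programs and assumes the Unique Games Conjecture. Our reduction needs only P ≠ NP. It borrows the encoding of labels by balanced codes from covering reductions (Feige, 1998) and Fourier decoding from Håstad (2001). The pruning argument for Theorem 3(*ii*) is in the style of Ogihara (1995) and Beigel et al. (1995).

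## B Additional Theoretical Results and Proofs

*Proof of Proposition 1.* Every occupancy under $\boldsymbol p$ satisfies

$$
\sum_a u_{s,a}=d_s+\sum_{s',a}p_{s',a,s}u_{s',a}\qquad\forall s.\tag{3}
$$

This gives the formula for $\boldsymbol b(\boldsymbol u)$, and also $\boldsymbol b(\boldsymbol u^{\rm E})=\mathbf 0$. By definition, $(\boldsymbol r^{\boldsymbol z}-\bar{\boldsymbol r})^\top\boldsymbol u=\boldsymbol z^\top(\boldsymbol b(\boldsymbol u)+\boldsymbol d)$. Subtract the same identity for $\boldsymbol u^{\rm E}$, and then minimize over each $z_s$ separately. $\square$

The braces in (2) equal the minimum of $\bar r_{s,a}+(\hat{\boldsymbol p}_{s,a}+\boldsymbol\delta)^\top\boldsymbol v^\rho+\boldsymbol\delta^\top\boldsymbol z$ over $\boldsymbol\delta\in\rho\mathcal D_{s,a}$ and $\boldsymbol z\in\mathcal Z$. This minimum is nondecreasing in the next layer's values and nonincreasing in $\rho$. Backward induction shows that $U$ is nonincreasing, and continuity follows in the same way. For $\psi^+$, the same argument applies with a minimum over $\boldsymbol m\in\rho\mathcal T_{s,a}$.

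**Lemma 1** *Let $C\ge1$. Suppose that the row bounds $\psi_{s,a}$ used in (2) satisfy the following for every $\boldsymbol v$.*

*(a) $\psi_{s,a}(\boldsymbol v)\ge\sigma_{s,a}(\boldsymbol v+\boldsymbol z)$ for all $\boldsymbol z\in\mathcal Z$.*

*(b) For each layer there is a finitely supported random potential $\boldsymbol z$ on that layer, with $|\boldsymbol z|\le\boldsymbol\phi$, such that $C\,\mathbb E\,\sigma_{s,a}(\boldsymbol v+\boldsymbol z)\ge\psi_{s,a}(\boldsymbol v)$ for all rows into the layer.*

*Then the conclusions of Theorem 1 hold with $C$ in place of $\Gamma(\mathfrak F)$.*

*Proof of Lemma 1.* By (3), $\sum_{s,a}u_{s,a}(v_s-\boldsymbol p_{s,a}^\top\boldsymbol v)=\boldsymbol d^\top\boldsymbol v$ for every $\boldsymbol v$. With Proposition 1, this yields

$$
M(\pi,\boldsymbol p,\boldsymbol z)=\boldsymbol d^\top\boldsymbol v-\bar{\boldsymbol r}^\top\boldsymbol u^{\rm E}
+\sum_{s,a}u^{\pi,\boldsymbol p}_{s,a}\Big[\bar r_{s,a}+\hat{\boldsymbol p}_{s,a}^\top\boldsymbol v-v_s+\boldsymbol\delta_{s,a}^\top(\boldsymbol v+\boldsymbol z)\Big].\tag{4}
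$$

First take $\boldsymbol v=\boldsymbol v^\rho$, $\pi=\pi^\rho$ and $\boldsymbol p\in\mathcal P(\rho)$. By (a), every bracket with positive occupancy is nonnegative. Hence $M\ge U(\rho)$, which is at least $\tau$ when $\rho\le\hat\rho$.

For the converse, suppose that some policy $\pi$ meets the target at radius $\rho$, and take $\boldsymbol v=\boldsymbol v^{\rho/C}$. Draw the potentials in (b) independently across layers. In each row choose $\boldsymbol\delta_{s,a}\in\rho\mathcal D_{s,a}$, as a function of the next layer's potential only, so that

$$
\boldsymbol\delta_{s,a}^\top(\boldsymbol v+\boldsymbol z)=-\rho\,\sigma_{s,a}(\boldsymbol v+\boldsymbol z).
$$

Each realization is a fixed pair $(\boldsymbol p,\boldsymbol z)\in\mathcal P(\rho)\times\mathcal Z$.

Fix $s\in\mathcal S_t$. The occupancy $u^{\pi,\boldsymbol p}_{s,a}$ depends only on rows leaving earlier layers, even if $\pi$ uses the history. It is therefore a function of the potentials on layers up to $t$. The bracket in (4) depends only on the potential on layer $t+1$, so the two are independent. By (b) and (2), the expected bracket is at most

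$$
\bar r_{s,a}+\hat{\boldsymbol p}_{s,a}^\top\boldsymbol v-v_s-(\rho/C)\,\psi_{s,a}(\boldsymbol v)\le0.
$$

Thus $\tau\le\mathbb E\,M\le U(\rho/C)$, and so $\hat\rho\ge\rho/C$. $\square$

*Proof of Theorem 1.* Condition (a) holds by definition, and it alone gives the first claim and $\hat\rho\le\rho^\star$. We may therefore assume $\Gamma=\Gamma(\mathfrak F)<\infty$.

Fix $\boldsymbol v$ and a layer. Known rows satisfy (b) trivially. Consider the finite zero-sum game in which the minimizer chooses one of the other rows $k$ into the layer, the maximizer chooses a vertex $\boldsymbol z$ of the box, and the payoff is $\Gamma\sigma_k(\boldsymbol v+\boldsymbol z)-\psi_k(\boldsymbol v)$. By convexity, $V^{\rm com}$ is attained at a vertex. The best reply to any mixed strategy $\boldsymbol w$ therefore earns $\Gamma V^{\rm com}-V^{\rm sep}\ge0$. By the minimax theorem, some distribution on vertices has nonnegative expected payoff against every row. This is (b). $\square$

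*Proof of Theorem 2.* Let $z_i=\phi_i\varepsilon_i$ with independent fair signs $\varepsilon_i$. An inequality $C\,\mathbb E\sigma_k(\boldsymbol v+\boldsymbol z)\ge\psi_k(\boldsymbol v)$ for every row implies $\Gamma\le C$, by averaging with the weights $\boldsymbol w$.

For a transport shape, $-(\partial\boldsymbol m)^\top(\boldsymbol v+\boldsymbol z)=\sum_{i\ne j} m_{ij}(v_i-v_j+z_i-z_j)$, so $\psi^+\ge\psi$. Let $\boldsymbol m$ attain $\psi^+(\boldsymbol v)$, and define

$$
c_{ij}=\begin{cases}1+\varepsilon_i-\varepsilon_j-\varepsilon_i\varepsilon_j\in\{0,4\}&\text{in (i), with }C=4,\\ 1+\varepsilon_i-\varepsilon_j+\varepsilon_i\varepsilon_j\in\{-2,2\}&\text{in (ii), with }C=2.\end{cases}
$$

The vector $\boldsymbol\delta=C^{-1}\sum_{i\ne j}c_{ij}m_{ij}(\mathbf e_j-\mathbf e_i)$ belongs to $\mathcal D$. In (*i*) this holds because we have only deleted entries of $\boldsymbol m$. In (*ii*) it holds because $\mathbf e^\top\boldsymbol\delta=0$, $|\boldsymbol\delta|\le{\rm out}(\boldsymbol m)+{\rm in}(\boldsymbol m)$, and the whole ball lies in the simplex.

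In both cases $\mathbb Ec_{ij}=1$, $\mathbb Ec_{ij}\varepsilon_i=1$ and $\mathbb Ec_{ij}\varepsilon_j=-1$. Hence

$$
C\,\mathbb E\,\sigma(\boldsymbol v+\boldsymbol z)\ge\sum_{i\ne j}m_{ij}\,\mathbb E\big[c_{ij}(v_i-v_j+z_i-z_j)\big]=\psi^+(\boldsymbol v).
$$

This proves both upper bounds and, by Lemma 1, the claim about $\psi^+$.

For the lower bounds, take $\boldsymbol v=\mathbf 0$, $\boldsymbol\phi=\mathbf e$ and one equally weighted row for each ordered pair of distinct states in $[N]$. For the slip shape $\sigma(\boldsymbol z)=[z_i-z_j]_+$, and a sign vector makes at most $N^2/4$ rows positive. So $\Gamma\ge4(N-1)/N$. For a two-sided ball, $\sigma(\boldsymbol z)$ is proportional to $|z_i-z_j|$, and at most $N^2/2$ rows are positive. So $\Gamma\ge2(N-1)/N$. Let $N\to\infty$.

For (*iii*), let $\boldsymbol\delta$ attain $\psi(\boldsymbol v)$ and put $\boldsymbol a=(\boldsymbol\delta^\top\boldsymbol v,\phi_1\delta_1,\dots,\phi_n\delta_n)$. Then $\psi(\boldsymbol v)\le\|\boldsymbol a\|_1$. Khinchin's inequality states that $\mathbb E|\sum_i a_i\varepsilon_i|\ge\|\boldsymbol a\|_2/\sqrt2$ (Szarek, 1976), and fixing one sign does not change this expectation. Since $\mathcal D=-\mathcal D$,

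$$
\mathbb E\,\sigma(\boldsymbol v+\boldsymbol z)\ge\mathbb E|\boldsymbol\delta^\top(\boldsymbol v+\boldsymbol z)|\ge\|\boldsymbol a\|_2/\sqrt2\ge\psi(\boldsymbol v)/\sqrt{2n+2}.
$$

Conversely, let $\boldsymbol p^0$ be uniform and $\mathcal D=\{t\boldsymbol g:|t|\le1/n\}$, where $\boldsymbol g$ is a sign vector with sum zero. Place this shape on $[n]$ in a uniformly random order, with $\boldsymbol v=\mathbf 0$ and $\boldsymbol\phi=\mathbf e$. Then $V^{\rm sep}=1$. As $\mathbb Eg_ig_j=-1/(n-1)$ for $i\ne j$, every sign vector $\boldsymbol z$ has $\mathbb E(\boldsymbol g^\top\boldsymbol z)^2\le n^2/(n-1)$. Thus $V^{\rm com}\le1/\sqrt{n-1}$. $\square$

We use the hardness of Label Cover in the following standard form.

**Lemma 2** (Arora et al., 1998; Raz, 1998) *For every $\eta>0$ there are integers $Q,\kappa$ and a polynomial-time map from Boolean formulas to simple bipartite graphs, with all left vertices of equal positive degree and a map $\lambda_{xy}:[Q]\to\{0,1\}^\kappa$ on each edge $(x,y)$, with the following property. Say that labels $\ell_x\in[Q]$ and $\lambda_y\in\{0,1\}^\kappa$ satisfy the edge if $\lambda_{xy}(\ell_x)=\lambda_y$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a fraction $\eta^2$ of them.*

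*Proof of Theorem 3.*

**Step 1: Constants.** Choose a one-step problem $(\boldsymbol v,\boldsymbol\phi,\boldsymbol w)$ on $[N]$ with $V^{\rm sep}>cV^{\rm com}$. By continuity, its data can be taken rational. For each row $k$, choose $\boldsymbol\varepsilon^k\in\{\pm1\}^N$ with $\sigma_k(\boldsymbol v+\boldsymbol\phi\circ\boldsymbol\varepsilon^k)=\psi_k(\boldsymbol v)$. Let $\Psi=\max_k\psi_k(\boldsymbol v)$.

Put $G=0$; Step 6 will use $G=2$. Choose $\eta\in(0,1/2)$ and a rational $\tau$ with

$$
G+V^{\rm com}+N\Psi\eta<-\tau<(1-\eta)^2\,(G+V^{\rm sep}/c).\tag{5}
$$

Apply Lemma 2 with this $\eta$. For $\lambda,\xi\in\{0,1\}^\kappa$, write $\chi_\lambda(\xi)=(-1)^{\lambda^\top\xi}$.

**Step 2: The gadget of a formula.** There is one action. The process starts at a uniformly random left vertex $x$ and passes through three stages.

*The gate* lets the kernel select a label for $x$. Fix a shape in $\mathfrak F$, a perturbation $\boldsymbol\delta^0\ne\mathbf 0$ of it, and a position $j$ with $\delta^0_j>0$. Regard a row of this shape as a coin, with outcome $j$ as heads. For $\ell=1,\dots,Q$ in turn, toss $L$ coins. Select the first $\ell$ whose fraction of heads exceeds $p^0_j+\delta^0_j/(2c)$, or select $\ell=1$ if there is none.

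Gate states record $x$, the time, the current count and the last outcome. Known deterministic transitions then lead to a state $(x,\ell)$, with all these states in one layer. Suppose that the coins of one desired label are perturbed by $\boldsymbol\delta^0/c$ and the others are unperturbed. By Hoeffding's inequality and a union bound, that label is selected with probability at least $1-\eta$ when $L$ is a large enough constant.

*The sampler* is a known transition from $(x,\ell)$. It draws a row $k\sim\boldsymbol w$. Independently for each $i\in[N]$, it also draws a uniform neighbor $y_i$ of $x$ and a uniform $\xi_i\in\{0,1\}^\kappa$. It moves to a test state that records $x$, $\ell$ and these draws.

*The test* leads to the last layer, which consists of all tuples $(i,y,\xi,\beta)$ with $i\in[N]$, $y$ a right vertex, $\xi\in\{0,1\}^\kappa$ and $\beta\in\{\pm1\}$. The test state's row is a copy of row $k$ in which each next state $i$ is replaced by

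$$
\big(i,\ y_i,\ \xi_i,\ \varepsilon^k_i\,\chi_{\lambda_{xy_i}(\ell)}(\xi_i)\big).\tag{6}
$$

Give $(i,y,\xi,\beta)$ the weight $\phi_i$ and the center $v_i$. All other states have weight and center $0$. With $\bar{\boldsymbol v}$ the vector of centers, set $\bar r_s=\bar v_s-\hat{\boldsymbol p}_s^\top\bar{\boldsymbol v}$. The gadget has constant horizon and polynomial size. By Proposition 1, its *loss* is

$$
-M=-\sum_s u_s\,\boldsymbol\delta_s^\top(\bar{\boldsymbol v}+\boldsymbol z).\tag{7}
$$

Only test rows contribute to (7).

**Step 3: Satisfiable formulas.** Take a labeling that satisfies all edges, and set $z_{(i,y,\xi,\beta)}=\phi_i\beta\chi_{\lambda_y}(\xi)$. At each $x$, steer the gate to $\ell_x$. When this succeeds, state (6) has potential $\phi_i\varepsilon^k_i$. The test row can then incur loss $\psi_k(\boldsymbol v)/c$ at radius $1/c$. The worst-case loss at this radius is therefore at least

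$$
(1-\eta)(G+V^{\rm sep}/c).\tag{8}
$$

**Step 4: Unsatisfiable formulas.** For a fixed kernel, (7) is affine in $\boldsymbol z$. So it suffices to consider $z_{(i,y,\xi,\beta)}=\phi_i\,\zeta(i,y,\xi,\beta)$ with signs $\zeta$. Write

$$
\zeta(i,y,\xi,\beta)=g_{i,y}(\xi)+\beta f_{i,y}(\xi),\qquad |g_{i,y}|,|f_{i,y}|\le1,
$$

and let $\hat f_{i,y}(\lambda)=\mathbb E_\xi f_{i,y}(\xi)\chi_\lambda(\xi)$. With $y$ a uniform neighbor of $x$, define

$$
\mu_i(x)=\mathbb E_{y,\xi}\,g_{i,y}(\xi),\qquad o_i(x,\ell)=\mathbb E_y\,\hat f_{i,y}(\lambda_{xy}(\ell)).
$$

Given $(x,\ell,k)$, the signs of the $N$ states in (6) are independent, with means $\mu_i(x)+\varepsilon^k_io_i(x,\ell)$. Their joint law is within total variation distance $\sum_i|o_i(x,\ell)|$ of the product law with means $\mu_i(x)$.

This product law does not depend on $k$. Under it, the $\boldsymbol w$-average of $\sigma_k$ is therefore at most $V^{\rm com}$. Since $0\le\sigma_k\le\Psi$ on the box around $\boldsymbol v$, the loss under any kernel in $\mathcal P(1)$ is at most

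$$
G+V^{\rm com}+\Psi\sum_i\mathbb E_x\max_\ell|o_i(x,\ell)|.
$$

Fix $i$, and let $\ell_x$ attain the inner maximum. By Parseval's identity, $\sum_\lambda\hat f_{i,y}(\lambda)^2\le1$. We can thus label each $y$ at random, choosing $\lambda$ with probability at least $\hat f_{i,y}(\lambda)^2$. Lemma 2 and Jensen's inequality give

$$
\eta^2\ge\mathbb E_{x,y}\,\hat f_{i,y}(\lambda_{xy}(\ell_x))^2\ge\big(\mathbb E_x|o_i(x,\ell_x)|\big)^2.
$$

The loss is consequently at most $G+V^{\rm com}+N\Psi\eta$. By (5), the target is met at radius $1$ if the formula is unsatisfiable. By (5) and (8), it is missed at radius $1/c$ if the formula is satisfiable. This proves (*i*).

**Step 5: Finding a policy.** Let $K=\lceil1/\eta\rceil$. Given formulas $F_1,\dots,F_K$, form the disjunctions $F^{(k)}=\bigvee_{j\ne k}F_j$. Build an instance whose initial state has $K$ actions, the $k$-th leading by a known transition into a separate gadget for $F^{(k)}$. The worst-case loss of a policy is the average of the gadgets' worst-case losses, weighted by its initial action probabilities. Each of these losses is nonnegative.

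Suppose that $F_k$ is the only satisfiable formula. Then $F^{(k)}$ is the only unsatisfiable disjunction, and action $k$ meets the target at radius $1$. By (5) and (8), every policy that gives action $k$ probability at most $\eta$ misses the target at radius $1/c$.

Assume that an algorithm as in (*ii*) exists. Run it for its polynomial time bound and delete a formula whose action has the smallest probability, which is at most $1/K\le\eta$. If it returns no policy, delete any formula. By the previous paragraph, we never delete the only satisfiable formula among the $K$.

This decides satisfiability. Start with a list containing the input formula. For each variable in turn, replace every formula in the list by its two restrictions, and then delete formulas as above until fewer than $K$ remain. The list contains a satisfiable formula exactly when the input is satisfiable, and at the end it contains only constants. Hence P = NP.

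**Step 6: Slips with uniform weights.** Use the one-step problem from the lower bound in Theorem 2(*i*), with $N$ large enough. It has $\boldsymbol v=\mathbf 0$ and $\boldsymbol\phi=\mathbf e$, so $\bar{\boldsymbol r}=\mathbf 0$. Give every state weight $1$, and put $G=2$.

Replace the gate by a waiting chain of $QL$ slip rows. A slip in the $\ell$-th block of $L$ rows enters a known deterministic chain leading to $(x,\ell)$. The end of the waiting chain leads to $(x,1)$ by a known transition.

At most one slip occurs in the gate, so the gate contributes at most $2=G$ to (7). Step 4 is therefore unchanged. For Step 3, set $z=1$ on the waiting chains and $z=-1$ on the label chains, and slip with probability $1/c$ in the desired block only. For large constant $L$, a slip occurs with probability at least $1-\eta$, and it contributes exactly $2$. Thus (8) holds, and Step 5 applies as before. $\square$

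*Proof of Theorem 4.* Take a 3-CNF formula with $n$ variables and $m$ clauses. The process starts at $x_1$ and has the following states.

| State | Nominal successor | Other possible successors | Center $\bar v$ |
|---|---|---|---|
| $x_i$, $i\in[n]$ | $o$ | the two literals of variable $i$ | $0$ |
| literal of variable $i$ | $x_{i+1}$, or $y_1$ if $i=n$ | none | $2$ |
| $y_k$, $k\in[m]$ | $o$ | $(k,l)$ for each literal $l$ of clause $k$ | $4$ |
| $(k,l)$ | the literal $\neg l$ | $y_{k+1}$ | $2$ |
| $y_{m+1}$ | $o$ | $o'$ | $4$ |
| $o$ and $o'$ | itself | none | $0$ |

Call a transition to a non-nominal successor a *slip*. The $L_\infty$-ball of radius $\rho$ allows total slip probability at most $\rho$ in each row.

Set $\bar r_s=\bar v_s-\gamma\hat{\boldsymbol p}_s^\top\bar{\boldsymbol v}$, $\boldsymbol\phi=\mathbf e$ and $\tau=0$. Write $\boldsymbol V=\bar{\boldsymbol v}+\boldsymbol z$, and let $\hat s_{t+1}$ be the nominal successor of $s_t$. The reward at time $t$ is $V_{s_t}-\gamma V_{\hat s_{t+1}}$. Telescoping the returns of the agent and the expert gives

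$$
M=\mathbb E\sum_{t\ge0}\gamma^{t+1}\big(V_{s_{t+1}}-V_{\hat s_{t+1}}\big).
$$

As $M$ is affine in $\boldsymbol z$, it suffices to consider sign vectors. Only slips contribute. Every slip except the one into $o'$ has increment $2+z_{s_{t+1}}-z_{\hat s_{t+1}}\in\{0,2,4\}$. Call it *free* if the increment is $0$, that is, if $z_{s_{t+1}}=-1$ and $z_{\hat s_{t+1}}=1$. The slip into $o'$ has increment at least $-2$ and occurs at most once, after all other slips.

Suppose that the formula is satisfiable. Set $z=1$ at $o$ and at the false literals, and $z=-1$ elsewhere. Consider a path from $x_1$ to $o'$ through the true literals and, for each clause $k$, through a state $(k,l)$ with $l$ true. Give each slip on this path probability $\rho>0$, and allow no other slips. All are free except the last, which has increment $-2$ and occurs with positive probability. Hence $M<0$, and $\rho^\star=0$.

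Suppose that the formula is unsatisfiable. We claim that no trajectory reaches $y_{m+1}$ by free slips alone. Otherwise every variable has a literal with $z=-1$; declare one such literal true for each variable. Every clause then has a literal $l$ with $z_{\neg l}=1$. The literal $\neg l$ was not declared true, so $l$ is true and the formula is satisfied, a contradiction.

Any slip into $o'$ is therefore preceded by an increment of at least $2$, which is discounted less heavily. The discounted sum is nonnegative on every trajectory, so $M\ge0$ throughout $\mathcal P(1)$ and $\rho^\star=1$. $\square$
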